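# The Optimal Width of RNNs with Frozen Recurrent Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Panigrahi and Goyal proved that overparametrized ReLU RNNs learn one-hidden-layer networks of the whole token sequence. The network at the center of their proof differs from random initialization only in its input matrix, and its width is a high-degree polynomial, or an exponential, in the sequence length. We determine how wide such an RNN has to be. With the recurrent and output weights frozen at their Gaussian initialization, the least width at which the input matrix can realize every $p$-neuron ReLU network on $L$ tokens is $pL+O(p+L)$. Our main theorem shows that width $\max\{(2+o(1))pL,\ \widetilde O(L^2)\}$ suffices with polynomially bounded weights. The representation is exact on all inputs. When the token dimension is large, no RNN can do with fewer than $pL$ neurons, even if all its weights are trained. The proof uses the random recurrence as a clock that activates each of about $pL$ neurons at exactly one step.

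## 1 Introduction

A simple recurrent neural network (RNN) [1] reads tokens $x_1,\dots,x_L\in\mathbb R^d$ one at a time and keeps a hidden state in $\mathbb R^m$. An input matrix writes the current token into the state, a recurrent matrix updates the state, and an output matrix reads it. A feedforward network can give each position of the sequence its own weights, whereas an RNN applies the same matrices everywhere. It is therefore natural to ask how many neurons an RNN needs in order to match a feedforward network.

The known training guarantees require a great many. Convergence of SGD for wide ReLU RNNs was proved in [2], and learnability of sums of functions of single tokens in [3]. Panigrahi and Goyal [4] extended learnability to one-hidden-layer networks of the concatenated tokens. Wang et al. [5] later removed the dependence of the input scale on the target, with almost-polynomial bounds for targets that involve few or nearby positions. All these proofs linearize the network around its initialization.

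Other work studies networks in which most weights stay random. Echo state networks train only the output [6]. Orvieto et al. [7] store the whole sequence in a linear recurrence and apply a trained feedforward network to it; good conditioning comes from placing the eigenvalues near the unit circle. Williams et al. [8] prove that training only biases gives finite-time universality. Their weights do not shrink with the width, and their proof requires enormous widths. Generic-rank arguments give expressivity results for frozen feedforward networks [9] and frozen transformers [10]. For recurrent networks, generic rank says little about precision, since the matrices involved are badly conditioned [11]. The behavior of Gaussian linear recurrences on long sequences is studied in [12, 13].

Our starting point is the existence theorem of [4], which its authors identify as their main new step. The weights constructed there leave the recurrent and output matrices untouched and change only the input matrix. The approximation error contains a term of order $m^{-1/30}$. The required width is $L^{\Omega(k)}$ for activations of degree $k$ and exponential in $L$ for the cosine. We ask how far this theorem can be improved. Informally, the answer is:

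> With recurrent and output weights frozen at initialization, about $pL$ neurons are necessary and sufficient for the input matrix to represent every one-hidden-layer ReLU network with $p$ neurons on $L$ tokens. Once $p$ is slightly larger than $L$, twice as many suffice with polynomially bounded weights.

For large $d$ the lower bound also holds for fully trained RNNs, so a random recurrent matrix is then as good as the best one, to leading order. We also show that two natural approaches cannot reach our main bound. Linearizing around initialization requires exponential width. Using the random matrix as a linear recurrence, with polynomially bounded states, loses a factor of almost $L$.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$ and $\sigma(z)=\max\{z,0\}$, applied coordinatewise. For a matrix $T$, let $\|T\|$ be its operator norm, $\|T\|_F$ its Frobenius norm, $s_k(T)$ its $k$-th largest singular value and $T^+$ its pseudoinverse. The submatrix with rows $I$ and columns $I'$ is $T_{II'}$. The standard basis vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. Vectors and matrices are padded with zeros where needed.

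Logarithms are natural, and $L\ge2$ throughout. The letters $c,C$ denote positive absolute constants whose values may change from line to line.

## 3 Problem Formulation

### 3.1 RNNs

Tokens $x_1,\dots,x_L$ range over the unit ball of $\mathbb R^d$. The RNN computes

$$
h_0=\sigma(a),\qquad h_t=\sigma(Wh_{t-1}+Ax_t+b)\quad(t\in[L]),\qquad F(x)=B\,\sigma(Wh_L+a). \tag{1}
$$

The entries of $W\in\mathbb R^{m\times m}$ are $N(0,2/m)$, those of $B\in\mathbb R^{1\times m}$ are $N(0,2)$, and all are independent. These two matrices are frozen. We choose $A\in\mathbb R^{m\times d}$ and $a,b\in\mathbb R^m$.

This is the model of [4] with one output. There, tokens are scaled by $\varepsilon_x$, carry a constant coordinate, and are enclosed between two copies of the same marker. Their input matrix is our $[A/\varepsilon_x,\ 2b/\varepsilon_x,\ a]$, and their $L$ and $d$ exceed ours by two. Multiplying $(A,a,b)$ by a positive number multiplies $F$ by that number.

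### 3.2 Concept Class

For $R\ge1$, let $\mathcal N_p(R)$ consist of the functions

$$
f(x)=\theta_0+\sum_{i=1}^p\tau_i\,\sigma\Big(\sum_{t=1}^L\langle u_{i,t},x_t\rangle+\theta_i\Big) \tag{2}
$$

with $\tau_i\in\{\pm1\}$, $|\theta_i|\le R$ and $\|u_{i,t}\|\le R$. Other output weights can be absorbed by homogeneity. Let $U\in\mathbb R^{pL\times d}$ have rows $u_{i,t}$. The RNN *represents* $f$ if $F=f$ on all inputs. Section 5 treats the smooth activations used in [4].

### 3.3 Frozen RNNs attain the optimal width

**Theorem 3.1 (Main).** For every $\epsilon>0$ there is $L_0$ such that the following holds for $L\ge L_0$. Suppose

$$
\max\{(2+\epsilon)pL,\ L^2\log^7L\}\le m\le e^L .
$$

With probability at least $0.99$ over $W$ and $B$, for all $d$ and $R$, every $f\in\mathcal N_p(R)$ is represented by some $(A,a,b)$. These parameters and all hidden states have norm at most $Rm^C$. Moreover, $A=QU$, where $Q\in\mathbb R^{m\times pL}$, $a$ and $b$ do not depend on $U$.

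Without a bound on the weights, the factor two and the restrictions on $L$ disappear.

**Theorem 3.2.** There is an absolute constant $C_0$ such that, if $m\ge pL+C_0(p+L)$, then with probability at least $0.99$, for all $d$ and $R$, every $f\in\mathcal N_p(R)$ is represented by some $(A,a,b)$.

**Theorem 3.3 (Lower bounds).**

1. Fix any $W$, $B$ and $d\ge1$. If every $f\in\mathcal N_p(1)$ is represented by some $(A,a,b)$, then $m\ge pL$.
2. If $d\ge pL$, there is $f\in\mathcal N_p(1)$ such that every RNN of width $m$, with arbitrary $W,B,A,a,b$, satisfies
$$
\sup_x|F(x)-f(x)|\ge\frac L2\Big(1-\frac m{pL}\Big).
$$

Since $A$ is linear in $U$, Theorem 3.1 also transfers training trajectories.

**Corollary 3.4.** In Theorem 3.1, fix $R$, the signs $\tau_i$ and the numbers $\theta_i$. Let $U^{(0)},U^{(1)},\dots$ be SGD iterates for (2) with step size $\eta$, and suppose that they stay in $\mathcal N_p(R)$. Starting from $QU^{(0)}$ and using the same samples, the update

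$$
A\leftarrow A-\eta\,QQ^\top\nabla_A\,\mathrm{loss}
$$

produces $QU^{(1)},QU^{(2)},\dots$. The two networks compute the same function at every iteration.

The corollary applies whether or not the feedforward network is trained in the kernel regime.

## 4 Proof Sketch

We outline the upper bounds here. Complete proofs are in the appendices.

1. *Reduction to a linear system.* We make $a$ and $b$ large compared with $A$, so that the activation patterns before the last step do not depend on the tokens. At the last step, $p$ neurons sit at their thresholds and act as the hidden layer of (2). Giving them the right preactivations, and canceling the contribution of all other neurons, imposes $(p+1)L$ linear equations on each column of $A$.

2. *A constant activation pattern.* If the same neurons are active at every step, these equations form a classical observability system [14]. It generically has full rank, which gives Theorem 3.2. Proposition 5.2 shows why this argument does not give polynomial bounds.

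3. *A clock and its gates.* For Theorem 3.1 we keep half of the neurons active. Their recurrent matrix $J$ has gain one. The initial marker starts an orbit $e_1,Je_1,J^2e_1,\dots$ that stays nearly orthonormal for almost $\sqrt m$ steps. Each remaining neuron sees a random projection of this orbit, which peaks at a nearly uniform time. We put its threshold just below the peak, so that it is active at one step only and hardly disturbs the orbit. Its row of $A$ then acts on a single position, and the linear system splits into $L$ small systems.

4. *Conditioning.* What the gates write must survive for up to $L$ steps in about $m/(2L)$ directions. A volume computation shows that $J^L$ preserves this many directions. The gates also feed signals back, and their total effect is not small. We multiply the feedback by a complex parameter and use a minimum modulus theorem to carry the volume bound from feedback zero to feedback one.

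Switching neurons off through their biases is an idea used in [8], and using a recurrent trajectory as a clock is familiar in neuroscience [15]. The construction and estimates in Steps 3 and 4 are our main contribution.

## 5 On concept classes and other constructions

**Smooth activations.** A scalar concept in [4] is a sum of $p$ terms $\phi_i(\langle u_i,x\rangle)$, with unit vectors $u_i\in\mathbb R^{Ld}$ and coefficients in $[-1,1]$. Suppose $|\phi_i''|\le\beta$ on $[-\sqrt L,\sqrt L]$. Linear interpolation on $k$ equal intervals uses $k$ ReLUs and has error at most $\beta L/(2k^2)$. Thus $k=\lceil\sqrt{p\beta L/\varepsilon}\,\rceil$ gives uniform error at most $\varepsilon$, and Theorems 3.1 and 3.2 apply with $pk$ neurons. The width depends only on a second derivative, and not on Taylor coefficients.

**Pseudo-networks.** Take $d=1$, $x\in\{\pm1\}^L$ and $\chi_S(x)=\prod_{t\in S}x_t$. With $k=\sum_{t\in S}(1-x_t)/2$,

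$$
\chi_S=1-2\sigma(k)+4\sum_{j=1}^{L-1}(-1)^{j+1}\sigma(k-j).
$$

So one frozen RNN of width $\widetilde O(L^2)$ computes any of the $2^L$ parities with a polynomially bounded input matrix.

The pseudo-network of [4] is the linearization of (1) at initialization. It ranges over a linear space of dimension at most $m^2+3m+1$. A standard dimension argument (compare [16]) shows that it needs $m\ge2^{L/2-1}-2$.

**Proposition 5.1.** Let $\mathcal V$ be a random linear space of functions on $\{\pm1\}^L$, of dimension at most $D$. Suppose that for each $S$, with probability at least $1/2$, it contains a function within mean square error $1/2$ of $\chi_S$. Then $D\ge2^{L-2}$.

*Proof.* The parities form an orthonormal basis, so the squared norms of their projections on $\mathcal V$ sum to at most $D$. Each has expectation at least $1/4$. ∎

Up to an additive constant, each parity is a single neuron with a cosine activation. Hence no refinement of the analysis in [4] gives polynomial width for such activations. The discussion of PARITY there treats the complexity of the cosine as constant, but the theorem evaluates it at a radius of order $\varepsilon_x^{-1}\ge L$.

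**Linear recurrences.** A fixed set of neurons that is always active forms a linear recurrence. For $d\ge pL$, let $e_{i,t}$ be distinct standard basis vectors of $\mathbb R^d$.

**Proposition 5.2.** Let $L$ be large, $d\ge pL$, $R\ge2$ and $M\le m$. Let $J$ be $M\times M$ with independent $N(0,2/m)$ entries. The following holds with probability at least $0.99$. Suppose that for some $A$ and some $V$ with $\|V\|\le R$, the recurrence $h_0=0$, $h_t=Jh_{t-1}+Ax_t$ satisfies

$$
\max_t\|h_t\|\le R,\qquad Vh_L=\Big(\sum_t\langle e_{i,t},x_t\rangle\Big)_{i\in[p]}
$$

on all inputs. Then $m\log(mR)\ge c\,pL^2$.

For $p\ge L\log^7L$, the gates therefore save a factor of order $L/\log m$ when all norms are polynomial.

## 6 Limitations and Conclusions

We have determined, to leading order, the width at which the input matrix of a randomly initialized RNN represents one-hidden-layer ReLU networks of the whole sequence. The gain over a linear recurrence comes from activation patterns that change with time, which give each position its own weights.

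Three limitations remain. (1) Our theorems concern representation. Corollary 3.4 uses a preconditioner and designed vectors $a,b$, and we make no claim about plain SGD from a random input matrix. (2) With polynomial weights, a factor two separates our bounds for $p\ge L\log^7L$. For smaller $p$, we do not know whether the term $L^2\log^7L$ can be removed. (3) As in [4], the sequence length is fixed in advance.

---

# Appendix

Appendix A states the results we quote. Appendix B reduces representation to a linear system and proves Theorem 3.2. Appendices C and D construct the clock and the gates. Appendix E bounds the conditioning and proves Theorem 3.1 and Corollary 3.4. Appendix F proves the lower bounds.

## A Further Preliminaries

**Fact A.1 (Standard Gaussian facts; see [17] for the tail bounds).**

1. $\|W\|\le3$ with probability $1-o(1)$ as $m\to\infty$.
2. If $w\sim N(0,\frac2mI)$ and $T$ is fixed, then $\|w^\top T\|\le\sqrt{2/m}\,(\|T\|_F+u\|T\|)$ except with probability $e^{-u^2/2}$.
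3. For $k\le m$, $|\chi_k^2-k|\le C\sqrt{m\log m}$ except with probability $m^{-6}$.
4. Let $J$ have independent $N(0,2/m)$ entries. If $o_1,o_2,\dots$ are orthonormal and each $o_j$ is determined by $Jo_1,\dots,Jo_{j-1}$, then the $Jo_j$ are independent $N(0,\frac2mI)$ vectors.

**Fact A.2 ([18, Theorem 3.3]).** Let $T$ be $k\times k$ with independent Gaussian entries of arbitrary means and variance $v^2$. Then $\Pr[\|T^{-1}\|\ge u]\le2.35\sqrt k/(uv)$. By conditioning on the excess noise, the same bound holds when the variances are at least $v^2$.

**Fact A.3 (Matrix Azuma [19, Theorem 7.1], applied to Hermitian dilations).** If $Y_1,\dots,Y_\ell$ are $k\times k$ martingale differences of norm at most $\nu$, then

$$
\Pr\Big[\Big\|\sum_jY_j\Big\|\ge u\Big]\le2k\,e^{-u^2/(8\ell\nu^2)}.
$$

**Fact A.4 (Minimum modulus [20, Chapter I, Theorem 11]).** Let $\varphi$ be holomorphic on $|\omega|\le2e$, with $\varphi(0)=1$, and let $0<\eta\le1$. Outside a union of discs whose radii sum to at most $4\eta$, every $|\omega|\le1$ satisfies

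$$
\log|\varphi(\omega)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|\omega'|\le2e}|\varphi(\omega')|.
$$

**Fact A.5.** Consider an $M\times M$ matrix of independent standard real Gaussians. The expected density of its nonreal eigenvalues is at most $1/\pi$ [21], and it has $O(\sqrt M)$ real eigenvalues in expectation [22]. With probability $1-o(1)$, its spectrum is simple and all its spectral projectors have norm at most $M^C$ [23].

## B Reduction to a linear system

Put $n_0=\lceil404\sqrt m\rceil$. Call the last $100(p+n_0)$ neurons *spare*, and let $\Omega$ be the set of the others. Write $w_j$ for row $j$ of $W$, restricted to the columns in $\Omega$.

### B.1 Schedules

Given $\bar a,\bar b\in\mathbb R^\Omega$, define the *idle run* by

$$
\bar h_0=\sigma(\bar a),\qquad \bar g_t=W_{\Omega\Omega}\bar h_{t-1}+\bar b,\quad \bar h_t=\sigma(\bar g_t)\quad(t\in[L]),\qquad \bar g_{L+1}=W_{\Omega\Omega}\bar h_L+\bar a .
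$$

A *schedule with margin* $\gamma\in(0,1]$ is a pair $(\bar a,\bar b)$, determined by $W_{\Omega\Omega}$, such that:

- every coordinate of $\bar g_1,\dots,\bar g_{L+1}$ has absolute value at least $\gamma$;
- $\sqrt{m/2}\le\|\bar h_t\|\le5\sqrt m$ for $0\le t\le L$.

Let $D_t$ project onto the coordinates where $\bar h_t>0$. Define

$$
\Gamma_{t,t}=D_t,\qquad \Gamma_{t'+1,t}=D_{t'+1}W_{\Omega\Omega}\Gamma_{t',t}\quad(t'\ge t).
$$

### B.2 The last step

Condition on $W_{\Omega\Omega}$, suppose that its norm is at most $3$, and fix a schedule.

Call a spare neuron $j$ *positive* if $\langle w_j,\bar h_L\rangle\ge1$ and $B_j\in[1,2]$. Call it *negative* if $\langle w_j,\bar h_L\rangle\ge1$ and $B_j\in[-2,-1]$. The inner product is a centered Gaussian of variance at least one, so each kind has probability greater than $1/50$. With probability $1-o(1)$ there are at least $p+n_0$ neurons of each kind. Let $Z_+$ and $Z_-$ consist of the first $n_0$ of each kind.

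The number

$$
F_0=\sum_{j\in\Omega}B_j\,\sigma(\bar g_{L+1,j})
$$

is a centered Gaussian. Its standard deviation is at most $\sqrt2\,(3\|\bar h_L\|+\|\bar h_0\|)\le29\sqrt m$. Hence $|F_0|\le100\sqrt m$ with probability at least $0.999$.

Order the neurons of (2) so that $\tau_i=1$ exactly for $i\le k$. For each $k\in\{0,\dots,p\}$, take the first $k$ positive and the first $p-k$ negative neurons outside $Z_+\cup Z_-$, and call them $j_1,\dots,j_p$. Let $V_k$ have the $p+1$ rows

$$
v_0=\sum_{j\in\Omega:\ \bar g_{L+1,j}>0}B_jw_j+\sum_{j\in Z_+\cup Z_-}B_jw_j,\qquad v_i=|B_{j_i}|\,w_{j_i}\quad(i\in[p]).
$$

Distinct rows of $V_k$ use disjoint sets of spare neurons. This gives two properties.

- **(V1)** Given $W_{\Omega\Omega}$, $B$ and the kinds of the spare neurons, $V_k$ has a density.
- **(V2)** Given also the numbers $\langle w_j,\bar h_L\rangle$, the rows of $V_k$ are independent. Their projections onto $\bar h_L^\perp$ are shifted isotropic Gaussians, of variance at least $2/m$ in each direction.

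Let $U_t\in\mathbb R^{(p+1)\times d}$ have rows $0,u_{1,t},\dots,u_{p,t}$.

**Lemma B.1.** Assume the events above and $\|W\|\le3$. Let $f\in\mathcal N_p(1)$, and suppose that $A\in\mathbb R^{\Omega\times d}$ satisfies

$$
V_k\Gamma_{L,t}A=U_t\qquad(t\in[L]). \tag{3}
$$

Let $H\ge1$ bound $\|A\|$ and every $\|\Gamma_{t',t}\|$. Then $(A,a,b)$ represents $f$ for some $a,b$ that depend on $U$ only through $H$. These vectors and all hidden states have norm at most $Cm^2LH^2/\gamma$.

*Proof.* Put $\kappa=\gamma/(20LH^2)$. We first represent $\kappa f$ using the token matrix $\kappa A$.

Each of the sums $\sum_{j\in Z_\pm}|B_j|$ lies in $[n_0,2n_0]$. As $\vartheta_+,\vartheta_-$ range over $[1/4,3/4]$, the quantity

$$
\vartheta_+\sum_{j\in Z_+}B_j+\vartheta_-\sum_{j\in Z_-}B_j
$$

therefore covers $[-n_0/4,n_0/4]$. Choose $\vartheta_\pm$ so that it equals $\kappa\theta_0-F_0$.

On $\Omega$, take $(a,b)=(\bar a,\bar b)$. For spare neurons, take $b_j=-m$ and

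$$
a_j=\begin{cases}\vartheta_\pm-\langle w_j,\bar h_L\rangle,&j\in Z_\pm,\\ \kappa\theta_i/|B_j|-\langle w_j,\bar h_L\rangle,&j=j_i,\\ -m,&\text{otherwise.}\end{cases}
$$

These $a_j$ are nonpositive, so $h_0=\bar h_0$. We claim that

$$
h_t-\bar h_t=\kappa\sum_{t'=1}^{t}\Gamma_{t,t'}Ax_{t'}\qquad(t\le L).
$$

If this holds at time $t-1$, the tokens move each preactivation at time $t$ by at most $4\kappa LH^2=\gamma/5$. So the activation pattern on $\Omega$ is that of the idle run. The spare neurons stay off because $\|W\bar h_{t-1}\|\le15\sqrt m$. This proves the claim by induction.

The same bound applies at the last step. The pattern on $\Omega$ is unchanged, the neurons in $Z_\pm$ are active, and the unused spare neurons are off. Hence the output is

$$
\kappa\theta_0+\langle v_0,h_L-\bar h_L\rangle+\sum_{i=1}^p\tau_i\,\sigma\big(\langle v_i,h_L-\bar h_L\rangle+\kappa\theta_i\big).
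$$

By (3), this equals $\kappa f(x)$. Dividing the token matrix, $a$ and $b$ by $\kappa$ finishes the proof. ∎

### B.3 Proof of Theorem 3.2

By homogeneity, assume $R=1$. For $C_0$ large, the hypothesis and $\sqrt{pL}\le p+L$ give

$$
|\Omega|\ge\max\{(p+1)L,\ m/2\}.
$$

Write $T=W_{\Omega\Omega}$, and take $\bar a=\mathbf 1$ and $\bar b=\mathbf 1-T\mathbf 1$. Then $\bar h_t=\mathbf 1$ for all $t$. Almost surely $\bar g_{L+1}=T\mathbf 1+\mathbf 1$ has no zero coordinate. So this is a schedule, with $\Gamma_{L,t}=T^{L-t}$.

System (3) is solvable whenever the rows of $V_k,V_kT,\dots,V_kT^{L-1}$ are independent. Almost surely $T$ has simple spectrum, so some row vector $v$ makes $v,vT,\dots,vT^{|\Omega|-1}$ independent. If $V_k$ had rows $v,vT^L,\dots,vT^{pL}$, the required independence would hold. Some maximal minor is therefore a nonzero polynomial in the entries of $V_k$. By (V1) it is almost surely nonzero.

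Lemma B.1 now applies. The total failure probability is at most $0.001+o(1)$ as $m\to\infty$, which is below $0.01$ for $C_0$ large. ∎

## C Some properties of the recurrence at initialization

In Appendices C–E we assume the hypotheses of Theorem 3.1, and $o(1)$ refers to $L\to\infty$. Let the *pool* $\Lambda\subset\Omega$ consist of the first $M=\lfloor m/2\rfloor$ neurons, and put $J=W_{\Lambda\Lambda}$. Set

$$
\delta=\frac{C_1L\log m}{\sqrt m}
$$

for a large constant $C_1$. Since $m\ge L^2\log^7L$,

$$
\delta\log m=o(1),\qquad \delta\log^2L=o(1). \tag{4}
$$

### C.1 Orbits are nearly orthonormal

**Lemma C.1.** For a fixed unit vector $v$, with probability at least $1-m^{-4}$, the Gram matrix of $v,Jv,\dots,J^{2L}v$ is within $\delta$ of the identity in operator norm.

*Proof.* Put $\ell=2L$, and let $o_0,\dots,o_\ell$ be the Gram–Schmidt orthonormalization of these vectors. Fact A.1(4) gives the usual Hessenberg form

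$$
Jo_k=\sum_{i\le k}g_{ik}o_i+\beta_ko_{k+1},
$$

where $g_{ik}\sim N(0,2/m)$ and $\beta_k^2\sim\frac2m\chi^2_{M-k-1}$ are all independent. Condition on the $\beta_k$. By Fact A.1(3), except with probability $m^{-5}$, all the products $\rho_k=\beta_0\cdots\beta_{k-1}$ lie within $C\ell\sqrt{\log m/m}$ of one.

We have $o_k=\pi_k(J)v$ for the polynomials defined by

$$
\pi_0=1,\qquad \beta_k\pi_{k+1}=z\pi_k-\varphi_k,\qquad \varphi_k=\sum_{i\le k}g_{ik}\pi_i .
$$

Unrolling the recursion gives

$$
\rho_k\pi_k=z^k-\sum_{j<k}z^{k-1-j}\rho_j\varphi_j. \tag{5}
$$

Let $\Pi_k$ be the matrix whose columns are the coefficient vectors of $\pi_0,\dots,\pi_k$, in $\mathbb R^{\ell+1}$.

Suppose $\|\Pi_j\|\le2$. Then $\sum_{i\le j}|\pi_i(z)|^2\le4(\ell+1)$ for $|z|=1$. Given the past, $\varphi_j(z)$ is thus a centered Gaussian with second moment at most $8(\ell+1)/m$. By Bernstein's inequality for polynomials, the maximum $\|\varphi_j\|_\infty$ on the unit circle is at most twice the maximum over $8\ell$ equally spaced points. So, except with probability $m^{-5}$, for every $j<\ell$,

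$$
\|\Pi_j\|\le2\quad\Longrightarrow\quad\|\varphi_j\|_\infty\le\nu:=C\sqrt{\ell\log m/m}. \tag{6}
$$

Define square matrices $Y_j$ of size $\ell+1$ as follows. If $\|\varphi_j\|_\infty>\nu$, put $Y_j=0$. Otherwise, column $k$ of $Y_j$ is the coefficient vector of $z^{k-1-j}\rho_j\varphi_j$ for $k>j$, and zero for $k\le j$. Parseval's identity gives $\|Y_j\|\le2\nu$. The $Y_j$ are martingale differences because $\varphi_j$ is conditionally symmetric. By Fact A.3, except with probability $m^{-5}$,

$$
\Big\|\sum_{j<\ell}Y_j\Big\|\le\frac{C\ell\log m}{\sqrt m}.
$$

We now check by induction that no truncation occurs. If none occurs for $j<k$, then (5) says that $\Pi_k\operatorname{diag}(\rho_0,\dots,\rho_k)$ consists of the first $k+1$ columns of $I-\sum_jY_j$. Hence $\|\Pi_k\|\le2$, and (6) excludes truncation at $k$.

It follows that $\|\Pi_\ell-I\|\le C\ell\log m/\sqrt m$. The Gram matrix in the statement is $(\Pi_\ell\Pi_\ell^\top)^{-1}$, which proves the lemma. ∎

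### C.2 Norms and volume

Put

$$
q=p+2,\qquad p_0=\lceil2q/L\rceil,\qquad n=p_0L .
$$

Then $qL\le m$ and $2q\le n\le3m/L$. Let $X$ be the $M\times n$ matrix with columns $J^ke_i$, for $0\le k<L$ and $i\in[p_0]$.

**Lemma C.2.** With probability $1-o(1)$, the following hold for all $0\le k\le L$.

1. The columns of $J^k$ and $J^kX$ have norm at most $2$. Also, $\|J^k\|^2\le m/\log m$ and $\|J^kX\|^2\le4n/\log m$.
2. For all $j\in\Omega\setminus\Lambda$, we have $\|W_{j\Lambda}J^k\|^2\le C$ and $\|W_{j\Lambda}J^kX\|^2\le Cn/m$.
3. $\det\big((J^LX)^\top J^LX\big)\ge e^{-Cn}$.

*Proof.* Apply Lemma C.1 to all vectors $e_i$ and $(e_i\pm e_{i'})/\sqrt2$. This bounds the columns. By polarization, $|\langle J^ke_i,J^ke_{i'}\rangle|\le\delta$ for $i\ne i'$. So $\|J^k\|^2\le1+M\delta\le m/\log m$, by (4).

The matrix $J^kX$ consists of $p_0$ blocks, one for each $i$, and each has norm at most $2$. Therefore $\|J^kX\|^2\le4p_0=4n/L$. Since $L\ge\log m$, part 1 follows.

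For part 2, the row $W_{j\Lambda}$ is independent of $J$. Use part 1, Fact A.1(2) with $u=3\sqrt{\log m}$, and a union bound.

For part 3, list the vectors $\psi_{kp_0+i}=J^ke_i$ for $0\le k<2L$ and $i\in[p_0]$. Let $o_j$ be their Gram–Schmidt orthonormalization, and let $d_j$ be the distance from $\psi_j$ to the span of its predecessors. Thus $d_j=1$ for $j\le p_0$. Since $\psi_{j+p_0}=J\psi_j$,

$$
\psi_{j+p_0}\in d_jJo_j+\operatorname{span}\{\psi_{j'}:j'<j+p_0\}.
$$

Both $o_j$ and this span are determined by $Jo_1,\dots,Jo_{j-1}$. By Fact A.1(4),

$$
d_{j+p_0}^2/d_j^2\sim\tfrac2m\chi^2_{M-j-p_0+1}.
$$

With probability $1-o(1)$, all these ratios are at least

$$
1-C\big(n/m+\sqrt{\log m/m}\big)\ge1-C'/L .
$$

Each $d_j^2$ is a product of at most $2L$ ratios, so $d_j\ge c$. The columns of $J^LX$ are $\psi_{n+1},\dots,\psi_{2n}$. Their Gram determinant is at least $\prod_{j=n+1}^{2n}d_j^2\ge c^{2n}$. ∎

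## D Existence of a good schedule

Define the clock by $y_t=J^te_1$. Call $j\in\Omega\setminus\Lambda$ a *$t$-gate* if

$$
W_{j\Lambda}y_{t-1}\ge W_{j\Lambda}y_{t'-1}+1/m\qquad\text{for all }t'\in[L]\setminus\{t\}.
$$

A neuron is a $t$-gate for at most one $t$.

**Lemma D.1.** With probability $1-o(1)$, for every $t\in[L]$ there are at least $q$ neurons that are $t$-gates.

*Proof.* Condition on $J$ satisfying Lemma C.1 for $v=e_1$. For each $j$, the vector $\sqrt{m/2}\,(W_{j\Lambda}y_{t-1})_{t\in[L]}$ is a centered Gaussian with covariance within $\delta$ of $I$. It has the law of $\sqrt{1-\delta}\,(\xi+\zeta)$, where $\xi$ is standard Gaussian and $\zeta$ is an independent Gaussian with covariance at most $4\delta I$.

With probability at least $1-2/L$, we have $\|\zeta\|_\infty\le4\sqrt{\delta\log L}$. On this event, $j$ is a $t$-gate whenever

$$
\xi_t\ge\max_{t'\ne t}\xi_{t'}+\eta,\qquad \eta=8\sqrt{\delta\log L}+m^{-1/2}.
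$$

Shift $\xi_t$ by $\eta$ and apply Jensen's inequality. The probability of this last event is

$$
\mathbb E\big[\mathbb I\{\xi_t=\max\nolimits_{t'}\xi_{t'}\}\,e^{-\eta\xi_t-\eta^2/2}\big]\ge\frac1L\,e^{-\eta\sqrt{2\log L}-\eta^2/2}=\frac{1-o(1)}L .
$$

Here we used $\mathbb E\max_t\xi_t\le\sqrt{2\log L}$ and (4).

There are $(1/2-o(1))m$ independent candidates, and $m/L\ge L\log^7L$. By Chernoff's bound and a union bound, every $t$ has at least $(1-o(1))m/(2L)$ gates. This is at least $p+2$, since $m\ge(2+\epsilon)pL$ and $m/L\to\infty$. ∎

Let $S_t$ consist of the first $q$ neurons that are $t$-gates, and put $S_0=\varnothing$. Let $P$ and $P_t$ project onto the coordinates in $\Lambda$ and $S_t$. These sets depend only on $W_{\Omega\Lambda}$.

**Lemma D.2.** With probability $1-o(1)$, there is a schedule with margin $\gamma=m^{-4}$ and $D_t=P+P_t$ for $0\le t\le L$.

*Proof.* Assume $\|W\|\le3$ and the conclusions of Lemmas C.2 and D.1. Define

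$$
r_0=0,\qquad r_t=Jr_{t-1}+\gamma W_{\Lambda S_{t-1}}\mathbf 1 .
$$

Since $\|J^k\|\le\sqrt m$, we have $\|r_t\|\le3\gamma Lm\le3m^{-5/2}$ for $t\le L$.

For a number $\mu\in[3,4]$ to be chosen, let $\bar h_t$ equal $\mu\mathbf 1+y_t+r_t$ on $\Lambda$, equal $\gamma$ on $S_t$, and vanish elsewhere. These vectors satisfy the norm bounds of a schedule. Set

$$
\bar a_\Lambda=\mu\mathbf 1+y_0,\qquad \bar b_\Lambda=\mu(\mathbf 1-J\mathbf 1),\qquad \bar b_j=\gamma-\langle w_j,\bar h_{t-1}\rangle\quad(j\in S_t).
$$

Set all other coordinates of $\bar a$ and $\bar b$ to $-m$.

We verify by induction that $(\bar h_t)$ is the idle run. At time $t\le L$, the pool has preactivation $\mu\mathbf 1+y_t+r_t$, whose coordinates exceed $1/2$. A gate $j\in S_t$ has preactivation exactly $\gamma$ at time $t$. At any other time $t'\in[L]$, its preactivation is

$$
\gamma+\langle w_j,\bar h_{t'-1}-\bar h_{t-1}\rangle\le-1/m+O(m^{-5/2})<-\gamma .
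$$

All remaining neurons have preactivation below $-1$. At time $L+1$, so does every neuron outside the pool.

It remains to secure the margin on the pool at time $L+1$. Coordinate $i$ of that preactivation is an affine function of $\mu$ with slope $(J\mathbf 1+\mathbf 1)_i$. With probability $1-o(1)$, all these Gaussian slopes have absolute value at least $m^{-2}$. The set of $\mu$ that violate the margin then has measure at most $2M\gamma m^2<1$. Choose $\mu$ outside it. ∎

## E Conditioning and proof of the main theorem

In this appendix, $\Gamma$ is defined using $D_t=P+P_t$.

**Lemma E.1.** With probability at least $0.999-o(1)$,

$$
\|\Gamma_{t',t}\|\le m^2\quad(0\le t\le t'\le L),\qquad s_q(\Gamma_{L,t}P_t)\ge m^{-C}\quad(t\in[L]).
$$

*Proof.* Condition on $W_{\Omega\Lambda}$ satisfying Lemmas C.2 and D.1. The matrices

$$
G_t=D_{t+1}W_{\Omega\Omega}P_t
$$

use disjoint sets of columns, all outside $\Lambda$. They are therefore independent Gaussian blocks. One step of $\Gamma$ is $D_{t+1}W_{\Omega\Omega}P+G_t$.

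For $\omega\in\mathbb C$, define $\Gamma(\omega)$ by replacing every $G_t$ with $\omega G_t$, and put $K=\Gamma(0)$. For $t'>t$, the matrix $K_{t',t}$ has the block $J^{t'-t}$ in the rows $\Lambda$ and the block $W_{S_{t'}\Lambda}J^{t'-t-1}$ in the rows $S_{t'}$. Also $K_{t,t}=D_t$. Lemma C.2 gives

$$
\|K_{t',t}\|_F^2\le Cm,\quad \|P_{t'}K_{t',t}\|_F^2\le Cq,\quad \|K_{t,0}X\|_F^2\le Cn,\quad \|P_tK_{t,0}X\|_F^2\le\frac{Cqn}m. \tag{7}
$$

*Step 1: second moments.* Let $|\omega|\le6$. Expanding according to the last Gaussian block used,

$$
\Gamma_{t',0}(\omega)X=K_{t',0}X+\omega\sum_{t<t'}K_{t',t+1}G_t\Gamma_{t,0}(\omega)X. \tag{8}
$$

The terms are orthogonal in mean square, since $G_t$ is centered and independent of the earlier blocks. For fixed matrices $T,T'$,

$$
\mathbb E\|TG_tT'\|_F^2=\tfrac2m\|TD_{t+1}\|_F^2\,\|P_tT'\|_F^2 .
$$

Put $\alpha_t=\mathbb E\|P_t\Gamma_{t,0}(\omega)X\|_F^2$. Equations (7) and (8) give

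$$
\alpha_{t'}\le\frac{Cqn}m+\frac{Cq}m\sum_{t<t'}\alpha_t .
$$

As $qL\le m$, the discrete Gronwall inequality yields $\alpha_t\le C'qn/m$. Using (8) again,

$$
\mathbb E\|\Gamma_{t',0}(\omega)X\|_F^2\le Cn+C\sum_{t<t'}\alpha_t\le C''n. \tag{9}
$$

The same computation, started at time $t$ with the identity in place of $X$ and $m$ in place of $n$, gives $\mathbb E\|\Gamma_{t',t}\|_F^2\le Cm$. Markov's inequality and a union bound prove the first assertion with probability $1-o(1)$.

*Step 2: volume at full feedback.* Consider the polynomial

$$
\Delta(\omega)=\det\big((J^LX)^\top P\,\Gamma_{L,0}(\omega)X\big).
$$

By Lemma C.2(3), $\Delta(0)\ge e^{-Cn}$. The Cauchy–Binet formula, Hadamard's inequality and the AM–GM inequality give

$$
|\Delta(\omega)|\le2^n\big(\|\Gamma_{L,0}(\omega)X\|_F^2/n\big)^{n/2}.
$$

The squared Frobenius norm here is subharmonic in $\omega$. Its maximum on $|\omega|\le2e$ is therefore at most $21$ times its mean on $|\omega|=6$. By (9) and Markov's inequality, with probability at least $0.999$,

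$$
\max_{|\omega|\le2e}|\Delta(\omega)|\le e^{Cn}.
$$

On this event, apply Fact A.4 to $\Delta/\Delta(0)$ with $\eta=m^{-3}$. It gives $|\Delta(\omega)|\ge m^{-Cn}$ for all $\omega\in[0,1]$ outside a set of length at most $8m^{-3}$. By Fubini's theorem, some deterministic $\omega_*\in[1-m^{-2},1]$ satisfies

$$
\Pr\big[|\Delta(\omega_*)|\ge m^{-Cn}\big]\ge0.999-8/m .
$$

The value $\Delta(\omega_*)$ is $\Delta(1)$ computed from the blocks $\omega_*G_t$. These blocks have at most $m^2$ Gaussian entries in total. The Kullback–Leibler divergence between their law and that of the $G_t$ is thus $O(m^2(1-\omega_*)^2)=O(m^{-2})$. By Pinsker's inequality,

$$
\Pr\big[|\Delta(1)|\ge m^{-Cn}\big]\ge0.999-O(1/m).
$$

*Step 3: singular values.* The $n\times n$ matrix $N=(J^LX)^\top P\Gamma_{L,0}X$ now has norm at most $m^C$ and $|\det N|\ge m^{-Cn}$. Since

$$
|\det N|\le\|N\|^{q-1}s_q(N)^{n-q+1}
$$

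and $n\ge2q$, we get $s_q(N)\ge m^{-C'}$. The two outer factors of $N$ have norm at most $2\sqrt n$, so $s_q(\Gamma_{L,0})\ge m^{-C}$. The factorization $\Gamma_{L,0}=\Gamma_{L,t+1}\Gamma_{t+1,0}$ then gives $s_q(\Gamma_{L,t+1})\ge m^{-C-2}$ for all $t<L$.

For $1\le t<L$ we have $\Gamma_{L,t}P_t=\Gamma_{L,t+1}G_t$, and the two factors are independent. Project the columns of $G_t$ onto the top $q$ right singular vectors of $\Gamma_{L,t+1}$, chosen in the range of $D_{t+1}$. The result is a $q\times q$ matrix $G_t'$ with independent $N(0,2/m)$ entries, and

$$
s_q(\Gamma_{L,t}P_t)\ge s_q(\Gamma_{L,t+1})\,s_q(G_t').
$$

By Fact A.2, $s_q(G'_t)\ge m^{-4}$ for all $t$ with probability $1-o(1)$. For $t=L$, we have $\Gamma_{L,L}P_L=P_L$. ∎

**Proof of Theorem 3.1.** By homogeneity, assume $R=1$. Condition on $W_{\Omega\Omega}$ of norm at most $3$ for which Lemmas D.2 and E.1 hold, and construct the matrices $V_k$ of Appendix B.

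The range of $\Gamma_{L,t}P_t$ has dimension $p+2$. So it contains a subspace of dimension $p+1$ orthogonal to $\bar h_L$. Let the columns of $O_t$ be an orthonormal basis of that subspace.

Under the conditioning in (V2), $V_kO_t$ is a square matrix with independent Gaussian entries of variance at least $2/m$. There are at most $m$ pairs $(k,t)$. By Fact A.2, with probability $1-o(1)$, all of them satisfy $\|(V_kO_t)^{-1}\|\le m^4$. Define

$$
A=\sum_{t=1}^L(\Gamma_{L,t}P_t)^+\,O_t\,(V_kO_t)^{-1}U_t .
$$

The $t$-th summand is supported on the rows $S_t$. Hence $D_tA$ is exactly that summand, and

$$
V_k\Gamma_{L,t}A=V_kO_t(V_kO_t)^{-1}U_t=U_t .
$$

This is (3). Moreover, $A=QU$ with $\|Q\|\le m^C$, and $\|U\|\le\sqrt{pL}$. Lemma B.1 therefore applies with $\gamma=m^{-4}$ and with one bound $H=m^{C'}$ for all $U$. The total failure probability is at most $0.002+o(1)$. ∎

**Proof of Corollary 3.4.** In Lemma B.1, every preactivation that depends on $A$ is bounded away from zero, except those of $j_1,\dots,j_p$ at the last step. At $A=QU$, these are positive multiples of the preactivations in (2). With a common convention for $\sigma'(0)$, the chain rule gives $\nabla_U\,\mathrm{loss}=Q^\top\nabla_A\,\mathrm{loss}$. Multiply the update of $U$ by $Q$ and use induction. ∎

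## F Lower bounds: proofs

**Proof of Theorem 3.3(1).** The function $F$ is affine on each of finitely many polyhedral pieces. On each piece, its gradient with respect to $x_t$ has the form

$$
BD_{L+1}WD_L\cdots WD_tA
$$

for diagonal $0/1$ matrices $D_1,\dots,D_{L+1}$.

Take $f=\sum_i\sigma(\langle u_i,x\rangle)$, where the vectors $u_i=(u_{i,t})_t$ are nonzero and pairwise nonparallel. Almost every $U$ has this property. The gradient of $f$ jumps by $u_i$ across a generic point of $u_i^\perp$. So each $u_i$ is the difference of two gradients that $f$ takes on open sets.

If $F=f$, it follows that $U=TA$, where $T\in\mathbb R^{pL\times m}$ belongs to a finite set determined by $W$ and $B$. For $m<pL$, these matrices $U$ lie in a finite union of proper subspaces, which has measure zero. ∎

**Proof of Theorem 3.3(2).** Take $f=\sum_i\sigma(\sum_t\langle e_{i,t},x_t\rangle)$, and let $\Pi$ project onto $\ker A$. Since $A$ has rank at most $m$,

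$$
\sum_{i,t}\|\Pi e_{i,t}\|^2\ge pL-m .
$$

Choose $i$ with $\sum_t\|\Pi e_{i,t}\|^2\ge L-m/p$, and put $x_t=\Pi e_{i,t}$. Then $F(x)=F(0)$, while $f(x)-f(0)\ge L-m/p$. The error at one of these two inputs is at least $(L-m/p)/2$. ∎

**Proof of Proposition 5.2.** The rows of $VJ^kA$, for $0\le k<L$, are the $pL$ vectors $e_{i,t}$. In particular, $m\ge M\ge pL$. Taking only the first token nonzero shows that $\|J^kA\|\le R$ for $k<L$.

Put $\eta=C_2\log(mR)/L$ for a large constant $C_2$. If $\eta>1$, the claim follows from $m\ge pL$. So assume $\eta\le1$.

By Fact A.5 and Markov's inequality, two statements hold with probability at least $0.99$. First, $J=\sum_\lambda\lambda\Pi_\lambda$ with rank-one projectors of norm at most $m^C$. Second, at most $C(m\eta+\sqrt m)$ eigenvalues lie in the annulus $e^{-\eta}\le|\lambda|\le e^\eta$.

The bounds on $A$ and $J^{L-1}A$ give

$$
\|\Pi_\lambda A\|\le m^CR\,\min\{1,|\lambda|^{-(L-1)}\}.
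$$

Stack the matrices $VJ^kA$ for $(L-1)/3\le k\le2(L-1)/3$. The result has at least $pL/4$ rows, and they are orthonormal. Each eigenvalue contributes a matrix of rank at most one to the stack. The eigenvalues outside the annulus contribute total norm at most

$$
m^{C+1}R^2\sqrt L\;e^{-\eta(L-1)/3}<1 .
$$

The contribution of the annulus must therefore have rank at least $pL/4$. Hence $pL/4\le C(m\eta+\sqrt m)$. This gives $m\log(mR)\ge cpL^2$ or $m\ge cp^2L^2$, and either implies the claim. ∎
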